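# Clusterability of Semialgebraic Classes of Rectangles and Intervals Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Case, Jain, Martin, Sharma and Stephan, a clusterer reads an enumeration of a finite disjoint union of sets from a known class and has to describe this union in the limit. They showed that the class of all rational convex polytopes is not clusterable, but becomes so when the number of clusters is supplied. This paper shows that no algorithm can tell which subclasses need such help, even if a subclass is given by finitely many inequalities.

For classes of axis-parallel rectangles given by linear inequalities in their coordinates, clusterability is $\Pi^0_2$-complete. For classes of rational intervals given by quadratic inequalities in their endpoints, it is undecidable. The two results transfer to translation-invariant classes of convex polytopes in dimensions four and two, respectively.

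A quantitative lower bound is also obtained. For every recursive function $f$ there is a clusterable, linearly defined class of rectangles in which every clusterer needs at least $f(n)$ distinct data points to stabilize on a certain rectangle with $O(n)$-bit coordinates. This is optimal in the sense that each such class admits some recursive upper bound.

**Keywords.** Inductive inference, clustering, telltale set, tiling, piecewise affine map, arithmetical hierarchy.

## 1 Introduction

This paper asks how far criteria for clusterability can be pushed when the clusters are elementary geometric figures. Four topics are treated:

1. the complexity of deciding clusterability for classes of rectangles;
2. the amount of data needed when such a class is clusterable;
3. the one-dimensional case;
4. classes which restrict the shape of a cluster but not its position.

Case, Jain, Martin, Sharma and Stephan [6] brought clustering into Gold's framework of identification in the limit [8]. A class $S$ of admissible clusters is fixed. The clusterer sees all points of a finite union of pairwise disjoint members of $S$, in any order. It has to converge to a list of disjoint members of $S$ with the same union.

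They gave sufficient criteria for clusterability [6, Section 6] and settled several geometric classes one by one. In particular, the class of all convex polytopes in $\mathbb{Q}^k$ is not clusterable, but it can be clustered when the number of clusters is known [6, Propositions 8.2 and 8.3]. The next step would be a test for classes of polytopes that are specified by constraints on their coordinates. It is shown below that there is none.

Some related decision problems have been studied for learning. Beros [3] proved that learnability is $\Sigma^0_4$-complete for uniformly recursively enumerable classes; there the input is an arbitrary program. For automatic families [9], Angluin's telltale condition [1] is a first-order statement about an automatic structure and hence decidable. Unions with no bound on the number of members were investigated for pattern languages by Shinohara and Arimura [13]. The classes considered here contain no programs and are all learnable. The author knows of no earlier undecidability result for the clustering of such classes.

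The proofs build on known ways of encoding computations. These are tilings [2], piecewise affine maps [4, 11], their combination by Kari [10], and the comparison of a word with a shifted copy of itself [7]. Clustering adds three difficulties. Clusters have no colours or notches that could enforce matching rules. They may not touch, so a computation has to survive the opening of gaps. Finally, every tile is itself a cluster and must not spoil clusterability.

1. Theorem 5.1 shows that clusterability is $\Pi^0_2$-complete for classes of axis-parallel rectangles in the unit square which are given by linear inequalities. Hence it cannot even be decided in the limit. No recursively enumerable list of decidable sufficient criteria covers all clusterable classes of this kind, and the same holds for criteria of unclusterability. Yet every class in the hardness proof can be clustered once any upper bound on the number of clusters is supplied.

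2. Theorem 5.2 shows that, as the clusterable class varies, the number of points needed to certify one rectangle exceeds every recursive bound. When the number of clusters is known, two points per rectangle suffice. This knowledge can therefore save more than any recursive amount of data, even where it is not needed for clusterability.

3. Theorem 6.3 shows that clusterability is undecidable already for classes of intervals in $\mathbb{Q}$, if quadratic inequalities are permitted. Thus the problem for $k$-dimensional boxes and inequalities of degree $d$ is undecidable whenever $(k,d)\neq(1,1)$. The case $k=d=1$ is left open.

4. Section 7 removes the dependence on position at the price of doubling the dimension. For example, clusterability is undecidable for translation-invariant classes of trapezoids given by quadratic inequalities.

## 2 The Basic Model

**Basic Notation 2.1.** The $e$-th partial recursive function is $\varphi_e$, and $K$ is the halting problem. The set $\{e:\varphi_e\text{ is total}\}$ is $\Pi^0_2$-complete. The symbol $\subset$ denotes proper inclusion.

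Let $S=\{A_0,A_1,\ldots\}$ be a class of nonempty subsets of $\mathbb{Q}^k$, called *clusters*. A *task* is a finite nonempty set $I$ of indices of pairwise disjoint clusters, and $A_I=\bigcup_{i\in I}A_i$. A *text* for a set is an infinite sequence with this set as its range.

**Definition 2.2** [6]. A *clusterer* for $S$ is a recursive function $M$ on finite sequences which, for each task $I$ and each text for $A_I$, converges to a task $J$ with $A_J=A_I$. The class is *clusterable* if it has a clusterer. A sequence $\sigma\in A_I^*$ is *stabilizing* for $A_I$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in A_I^*$.

**Definition 2.3.** A *description of degree $d$* consists of two items:

- a rational matrix $\Lambda$ for which the sets $\{x\in\mathbb{Q}^k:\Lambda x\le c\}$ are bounded;
- a Boolean combination $\psi(c)$ of polynomial inequalities of degree at most $d$ with rational coefficients.

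The *described class* consists of the nonempty sets $\{x\in\mathbb{Q}^k:\Lambda x\le c\}$ for which $c$ is rational and satisfies $\psi$. It is numbered by enumerating these vectors $c$. An empty class counts as clusterable.

For intervals, rectangles and boxes, which are always closed and axis-parallel, $\psi$ is just a condition on the endpoints of the sides. Rescaling or shifting the axes by rational numbers changes neither the degree nor clusterability.

Disjoint rational polytopes have positive distance. So in a described class, $A_J\subseteq A_I$ holds iff every cluster of $J$ lies in a single cluster of $I$. In particular, disjointness of clusters and inclusion between tasks are decidable.

**Definition 2.4.** A finite set $D\subseteq A_I$ is a *telltale* for $A_I$ if no task $J$ satisfies $D\subseteq A_J\subset A_I$. It is an *$n$-telltale* if no task $J$ with $|J|\le n$ does so. A cluster is *solid* if it has a telltale.

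The following is Angluin's criterion [1], adapted to the present setting.

**Proposition 2.5.** *A described class is clusterable iff all its clusters are solid. For every clusterer, even one using an oracle, the range of a stabilizing sequence is a telltale. If every cluster has an $n$-telltale for every $n$, then the class is clusterable with an upper bound on $|I|$ as additional information.*

**Proof.** Stabilizing sequences exist by the locking sequence lemma [5]. Suppose that $\sigma$ is stabilizing for $A_I$ and $\mathrm{range}(\sigma)\subseteq A_J\subset A_I$. Then the clusterer fails on the texts for $A_J$ that start with $\sigma$. This proves the second statement and the necessity in the first.

Now let all clusters be solid and let $I$ be a task. The union of nonempty telltales for the $A_i$ with $i\in I$ is a telltale for $A_I$, because every cluster inside $A_I$ lies inside one $A_i$.

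**Algorithm M.** Enumerate the pairs $(D,J)$ of a finite set and a task. On input $\sigma$, accept a pair if $D\subseteq\mathrm{range}(\sigma)\subseteq A_J$ and none of the first $|\sigma|$ tasks $J'$ satisfies $D\subseteq A_{J'}\subset A_J$. Output the task of the first accepted pair among the first $|\sigma|$ pairs, and $\emptyset$ if there is none.

**Verification.** On a text for $A_I$, each pair is eventually always accepted or eventually always rejected. A telltale for $A_I$ together with $I$ is of the first kind. Every pair $(D,J)$ of the first kind satisfies $D\subseteq A_I\subseteq A_J$, and the last inclusion is not proper. So $M$ is a clusterer.

Given a bound $n$, use the same algorithm with tasks of size at most $n$ only. ∎

**Proposition 2.6.** *For descriptions of degree $1$, it is decidable whether a given finite set is a telltale for a given task. Clusterability of such descriptions is a $\Pi^0_2$ property.*

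**Proof.** If $D\subseteq A_J\subset A_I$, then one can delete clusters from $J$ until at most $\max(|D|,1)$ remain. The existence of such a $J$ is therefore a first-order sentence about $(\mathbb{Q},+,<,1)$, whose theory is decidable. By Proposition 2.5, clusterability says that for every cluster there is a telltale. ∎

## 3 Programs with a Shrinking Clock

In the tilings of Section 4, the height of a horizontal edge serves as a register. The horizontal position cannot be controlled: it just shrinks by a fixed factor in each step. This section shows that these resources suffice for arbitrary computations.

**Definition 3.1.** A *clocked program* has an integer base $B\ge5$, states $0,\ldots,m$, a register $w$, a clock $z$ and finitely many instructions of the form

> in state $q$, if $w\in G$, go to state $q'$ and replace $w$ by $\alpha w+\beta+\gamma z$.

The coefficients are rational. The guard $G\subseteq[0,1]$ is a closed interval with rational endpoints, possibly a single point. The following is required.

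1. Different instructions for the same state have disjoint guards.
2. Always $q'\ne q$ and $\gamma<B$. The new value lies in $[0,2]$ for all real $w\in G$ and $z\in(0,1/B]$.
3. State $0$ has exactly one instruction; it has guard $\{0\}$, goes to state $1$ and replaces $w$ by $z$. All other instructions have $q'\ge2$.

The *run with parameter* $a\in(0,1/B]$ starts in state $0$ with $w=0$. Step $t=0,1,\ldots$ uses the clock value $z_t=aB^{-t}$. The run stops when no instruction applies. The number of steps performed is $T(a)\in\{1,2,\ldots,\infty\}$.

**Proposition 3.2.** *From $e$ one can compute a clocked program with the following properties.*

(a) *$T(a)$ is finite unless $a=B^{-n-1}$ for some $n\in\mathbb{N}$.*

(b) *$T(B^{-n-1})$ is finite iff $\varphi_e(n)$ is defined, and in that case it is at least $\varphi_e(n)$.*

**Proof.** A queue machine has a deterministic finite control. In each step it halts, or it removes the first symbol of its queue and appends at most two symbols. Such machines simulate Turing machines effectively [12]. So from $e$ one obtains a queue machine which, started on $0^{2n+3}1$, never empties its queue and halts iff $\varphi_e(n)$ is defined. One can arrange that it performs at least $\varphi_e(n)$ steps.

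Add a filler symbol and use it to pad every appended word to length two. When the machine reads a filler, it appends two fillers and keeps its state. Then add a parity bit to the control so that the state changes in every step. The properties above are preserved. Choose $B\ge5$ such that all symbols are digits in $\{0,\ldots,B-2\}$, and call the states $4,\ldots,m$.

State $0$ has the instruction prescribed by Definition 3.1. Each of the states $1,2,3$ has two instructions:

- if $w\in[0,1/B]$, replace $w$ by $Bw$ and go to state $2,3,2$, respectively;
- if $w=1$, replace $w$ by $z/B$ and go to the initial state of the queue machine.

A transition of the queue machine that reads $d$ and appends $d'd''$ becomes an instruction with guard $[d/B,\,(d+1)/B-1/B^2]$ and new value
$$Bw-d+(d'+d''/B)\,z.$$
All requirements of Definition 3.1 hold.

If $a$ is not a power of $1/B$, then $w$ is multiplied by $B$ until it lies in $(1/B,1)$, and the run stops. If $a=B^{-n-1}$, then $w=1$ after step $n+1$. After step $n+2$, both $w$ and the next clock value equal $B^{-2n-4}$.

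Represent a queue $d_1\ldots d_\ell$ by $w=\sum_i d_iB^{-i}$ and $z=B^{-\ell}$. Then the queue $0^{2n+3}1$ has just been loaded. Since all digits are at most $B-2$, the value $w$ always lies in the guard belonging to $d_1$. Each instruction produces the representation of the next queue. So the rest of the run simulates the queue machine step by step. ∎

## 4 Classes of Rectangles

Fix a clocked program and let $N=3m+3$. Code state $q$ and register value $w$ by $y=3q+1+w$. Let $\Gamma\subseteq[1,N]$ be the set of codes to which an instruction applies, and let $F(z,y)$ be the code of the result. Definition 3.1 gives three facts.

- **(F1)** $\Gamma$ is a finite union of disjoint closed intervals. On each of them $F$ is affine, and the coefficient of $z$ is less than $B$.
- **(F2)** $4\le F(z,y)\le N$ and $|F(z,y)-y|\ge1$.
- **(F3)** $F(z,1)=4+z$, and $F(z,y)\ge7$ for $y\ne1$.

The run with parameter $a$ is given by $y_0=1$ and $y_{t+1}=F(z_t,y_t)$ for $t<T(a)$. Put
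$$v_t=N+y_{t+1}-Bz_t.$$

**Definition 4.1.** The *tiles* are the following rectangles, where $0<z\le1/B$:
$$
\begin{aligned}
Q(z)&=[0,z]\times[0,2N+1];\\
L_0(z,u)&=[z/2,\,z]\times[0,u], && 1/2\le u\le1;\\
L(z,u)&=[z/(2B),\,z/2]\times[0,u], && 2\le u\le N;\\
U(z,v)&=[z/B,\,z]\times[v,2N+1], && N+1\le v\le 2N;\\
P(z,y)&=[z/2,\,z]\times[y,\,N+F(z,y)-Bz], && y\in\Gamma;\\
C(z,y)&=[z/B,\,z/2]\times[y,\,N+y-Bz], && 2\le y\le N.
\end{aligned}
$$
The class $S_{\mathrm{rect}}$ consists of the tiles with rational parameters, regarded as subsets of $\mathbb{Q}^2$. A *real tile* has real parameters and is regarded as a subset of $\mathbb{R}^2$.

The parameters of a tile are linear functions of its coordinates. So a description of degree $1$ for $S_{\mathrm{rect}}$ can be computed from the program.

The tiles $L_0$ and $L$ are the *narrow* and *wide lower tiles*, and the tiles $U$ are the *upper tiles*. The *step tiles* $P$ and the *copy tiles* $C$ are the *middle tiles*. The vertical range of a middle tile contains $[N,N+1]$ and is contained in $[1,2N]$.

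The intended tiling of $Q(a)$ proceeds from right to left as follows, where $L(z_{-1},y_0)$ stands for $L_0(a,1)$.

| Column | Lower tile | Middle tile | Upper tile |
|---|---|---|---|
| $[z_s/2,\,z_s]$ | $L(z_{s-1},y_s)$ | $P(z_s,y_s)$ | $U(z_s,v_s)$ |
| $[z_{s+1},\,z_s/2]$ | $L(z_s,y_{s+1})$ | $C(z_s,y_{s+1})$ | $U(z_s,v_s)$ |

The lower and upper rows are staggered, and they take turns in carrying the register to the next column. The first result opens gaps in this tiling without losing any given data point.

**Proposition 4.2.** *For rational $a$, every telltale for $Q(a)$ has at least $T(a)$ elements. In particular, $Q(a)$ is not solid if $T(a)=\infty$.*

**Proof.** Let $D\subseteq Q(a)$ be finite with $|D|<T(a)$. There is a $t$ with $1\le t\le T(a)$ such that no point of $D$ has its abscissa in $(z_{t+1},z_t)$. Take the tiles in the table for $s<t$. Put $x_{2s}=z_s$ and $x_{2s+1}=z_s/2$, so that the columns are $[x_{j+1},x_j]$ for $j<2t$.

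Choose a rational $\delta\in(0,1/2]$ with $v_s+\delta\le2N$ for all $s<t$. Let $\delta$ also be smaller than every nonzero distance between an ordinate of a point of $D$ and one of $y_0,\ldots,y_t,v_0,\ldots,v_{t-1}$. Lower the top of every lower tile by $\delta$, and raise the bottom of every upper tile by $\delta$.

Next, for a rational $r<1$, multiply the parameter $z$ of each tile with right end $x_j$ by $r^j$. A middle tile keeps its bottom. By (F1) its top can only rise, and the rise tends to $0$ as $r\to1$. Choose $r$ so close to $1$ that

- all these rises are less than $\delta$;
- no point of $D$ has its abscissa in $(r^jx_j,x_j)$ for any $j<2t$;
- $r^{2t}/2>1/B$.

The modified tiles belong to $S_{\mathrm{rect}}$ and lie in $Q(a)$. Add the tile $Q(z_{t+1})$ to them.

These clusters are pairwise disjoint. Two tiles that shared a column are now separated vertically. Of two tiles that did not, the left one had a right end $x_j$, and the other had a right end $x_i$ with $i<j$ and a left end of at least $x_j$. They are now separated horizontally, since $r^jx_j<r^ix_j$. Finally, all modified tiles have left ends of at least $r^{2t}z_t/2>z_{t+1}$.

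The clusters cover $D$. Let $(\xi,\eta)\in D$ be outside $Q(z_{t+1})$. Then $\xi\ge z_t$. Take the least $j$ with $\xi\in[x_{j+1},x_j]$. Then $\xi\le r^jx_j$, so $\xi$ still lies in the horizontal ranges of the three tiles of column $j$. If $\eta$ was in the vertical range of the middle tile, then it still is. Otherwise, by the choice of $\delta$, it is still in the range of the lower or upper tile.

The union consists of several disjoint rectangles and so is a proper subset of $Q(a)$. Hence $D$ is not a telltale. ∎

For the converse, one has to rule out unintended ways of covering data. The starting point is that a middle tile cannot be repeated at another position.

**Proposition 4.3.** *Different real middle tiles have different vertical ranges.*

**Proof.** Two middle tiles with the same vertical range have the same parameter $y$. Let $z,z'$ be their other parameters. If they are of the same type, then $z=z'$, because the top is strictly decreasing in $z$. If they are $P(z,y)$ and $C(z',y)$, then $|F(z,y)-y|=B|z-z'|<1$, contrary to (F2). ∎

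A *proper tiling* of a tile $R$ is a family of real tiles with pairwise disjoint interiors, each properly contained in $R$, which covers all points of $R$ with positive abscissa. Every tile has height at least $1/2$ and width at least half the abscissa of its right end. So for each $\varepsilon>0$, only finitely many tiles with disjoint interiors can reach an abscissa of $\varepsilon$ or more.

**Proposition 4.4.** *Let $R\in S_{\mathrm{rect}}$. If $R$ is not solid, then it has a proper tiling. If $R$ has no $n$-telltale, then it has a proper tiling with at most $n$ tiles.*

**Proof.** Let $D_0\subseteq D_1\subseteq\ldots$ be finite sets with union $R$, and choose tasks $J_i$ with $D_i\subseteq A_{J_i}\subset R$. For a rational point $p\in R$ with positive abscissa and for large $i$, let $R_i(p)$ be the cluster of $J_i$ that contains $p$.

The parameter $z$ of $R_i(p)$ is at least the abscissa of $p$, so all its parameters stay in a compact set. After passing to a diagonal subsequence, $R_i(p)$ converges for every such $p$ to a real tile $R(p)$ containing $p$.

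If the interiors of $R(p)$ and $R(p')$ meet, then $R_i(p)$ and $R_i(p')$ meet for large $i$. They are then equal, and so $R(p)=R(p')$. Thus the limits have disjoint interiors. They are closed, cover the rational points with positive abscissa and are locally finite in the half-plane of positive abscissae. Hence they cover the real points with positive abscissa as well.

Suppose that $R(p)=R$. By the previous paragraph, $R_i(p)$ eventually contains all corners of $R$ that have positive abscissa. This gives $R_i(p)=R$; for $R=Q(a)$, note that only the tiles $Q(z)$ have full height. But $A_{J_i}\subset R$, a contradiction.

If $|J_i|\le n$ for all $i$, then there are at most $n$ different limits. ∎

**Proposition 4.5.** *All lower, upper and middle tiles in $S_{\mathrm{rect}}$ are solid.*

**Proof.** Every cluster inside a lower tile is a lower tile, and a lower tile is determined by its upper right corner. So this corner alone is a telltale. Likewise, the lower right corner is a telltale for an upper tile.

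Suppose that a middle tile $R$ has a proper tiling. It consists of finitely many middle tiles. Take a vertical line through $R$ which contains no side of any of them. It meets only one of them, since two would overlap at the heights between $N$ and $N+1$. This tile has the same vertical range as $R$, contrary to Proposition 4.3. So $R$ is solid by Proposition 4.4. ∎

**Proposition 4.6.** *If $Q(a)$ has a proper tiling, then $T(a)=\infty$ and the tiling is infinite.*

**Proof.** The tiling contains at most one tile $Q(b)$, and then $b<a$. Put $b=0$ if it contains none. Consider a vertical line with abscissa in $(b,a)$ that contains no side of a tile. It meets exactly one lower, one middle and one upper tile, and their vertical ranges abut.

So the remaining tiles form three rows. In each row the horizontal ranges abut, start at $a$ and cover $(b,a]$. The upper row has the ranges $[z_1,z_0],[z_2,z_1],\ldots$ as far as it extends. Furthermore:

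$(*)$ *The left end of every middle tile is the left end of a lower or an upper tile.*

This is clear if the left end is $b$. Otherwise there is a next middle tile. If $(*)$ failed, the two middle tiles would have the same vertical range, contrary to Proposition 4.3.

The following is now shown by induction on $t$: one has $t<T(a)$, the tile $P(z_t,y_t)$ belongs to the tiling, and $z_t/2$ is the left end of a lower tile.

**Start.** The first middle tile has the left end $a/2$ or $2a/B$. Both lie strictly between $a/B$ and $a$. The first upper tile extends to $a/B$, and so would a wide first lower tile. Hence by $(*)$ the first lower tile is narrow. Its height is at most $1$, so the first middle tile is $P(a,1)$.

**Copying.** Assume the claim for $t$. The tile above $P(z_t,y_t)$ is $U(z_t,v_t)$, and it extends to $z_{t+1}<z_t/2$. So there are a middle tile $R$ and a lower tile $L'$ with right end $z_t/2$, and the top of $R$ is $v_t$.

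If $L'$ were narrow, then $R=P(z_t/2,1)$, whose top is $N+4-(B-1)z_t/2$. This is impossible, since (F3) gives $v_0=N+4-(B-1)z_0$ and $v_t\ge N+6$ for $t>0$. So $L'$ is wide and has the left end $z_{t+1}/2$.

If $R$ were a step tile, then its left end $z_t/4>z_{t+1}$ would violate $(*)$. So $R$ is a copy tile with top $v_t$. This means that $R=C(z_t,y_{t+1})$ and $L'=L(z_t,y_{t+1})$.

**Next step.** The tile $L'$ extends beyond $z_{t+1}$. So there is a middle tile $R'$ with right end $z_{t+1}$ and bottom $y_{t+1}$, and there is an upper tile with range $[z_{t+2},z_{t+1}]$.

Suppose that $R'$ is a copy tile. Its left end $2z_{t+2}$ lies strictly between $z_{t+2}$ and $z_{t+1}/2$, because $B\ge5$. The lower tile following $L'$ then lies partly under $R'$ and has height $y_{t+1}\ge4$. It is therefore wide and extends to $z_{t+2}/2$. This violates $(*)$.

Hence $R'=P(z_{t+1},y_{t+1})$. In particular $y_{t+1}\in\Gamma$, that is, $t+1<T(a)$. ∎

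## 5 Lower Bounds and Additional Information

**Theorem 5.1.** *Clusterability is $\Pi^0_2$-complete for classes of rectangles in the unit square with descriptions of degree $1$. All classes produced by the reduction are clusterable with an upper bound on the number of clusters as additional information.*

**Proof.** Membership in $\Pi^0_2$ is Proposition 2.6. Given $e$, build $S_{\mathrm{rect}}$ from the program of Proposition 3.2. By Propositions 4.2, 4.4 and 4.6, the cluster $Q(a)$ is solid iff $T(a)$ is finite. All other clusters are solid by Proposition 4.5. So $S_{\mathrm{rect}}$ is clusterable iff $\varphi_e$ is total.

By Proposition 4.6, no $Q(a)$ has a finite proper tiling. So every cluster has an $n$-telltale for every $n$, and Proposition 2.5 gives the second statement.

Finally, the map $(x,y)\mapsto(Bx,\,y/(2N+1))$ moves the class into the unit square. ∎

The same construction shows that a clusterable class can be arbitrarily expensive in terms of data.

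**Theorem 5.2.** *Consider the clusterable classes of rectangles in the unit square that have descriptions of degree $1$.*

(a) *For every recursive function $f$ there are such a class and an integer $B$ with the following property. For all $n$, the rectangle $[0,B^{-n}]\times[0,1]$ is a cluster, and each of its telltales has at least $f(n)$ elements. Hence for every clusterer, with or without an oracle, each stabilizing sequence for this rectangle contains at least $f(n)$ distinct points.*

(b) *Among these classes, consider those containing the unit square. No recursive function of the length of the description bounds the least size of a telltale for the unit square.*

**Proof.** (a) Apply the reduction of Theorem 5.1 to an index $e$ of $f$. The cluster $Q(B^{-n-1})$ is rescaled to $[0,B^{-n}]\times[0,1]$. By Propositions 3.2 and 4.2, its telltales have at least $f(n)$ elements. The last statement follows from Proposition 2.5.

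(b) Given $i$, let $\varphi_e(n)$ be, for all $n$, the running time of $\varphi_i(i)$. If $i\in K$, then the resulting class is clusterable, and every telltale for the unit square has at least this many elements. A recursive bound would thus decide $K$. ∎

**Remark 5.3.** Part (a) is optimal. In a clusterable class of degree $1$, a telltale $D_I$ can be computed from each task $I$ by Proposition 2.6. Consider the clusterer which outputs the first $J$ among the first $|\sigma|$ tasks with $D_J\subseteq\mathrm{range}(\sigma)\subseteq A_J$. Let $I$ be the $i$-th task. A sequence over $A_I$ of length at least $i$ is stabilizing if, for each $J$ among the first $i$ tasks, it contains $D_J$ when $A_J=A_I$ and a point of $A_I-A_J$ when there is one. Such a sequence can be computed from $I$.

If $|I|$ is supplied, then only tasks $J$ with $|J|=|I|$ compete with $I$. Let $D$ contain two opposite corners of each rectangle of $I$. If $D\subseteq A_J\subseteq A_I$, then each rectangle of $I$ contains exactly one rectangle of $J$ and equals it. So $2|I|$ points suffice in place of the $f(n)$ points above.

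## 6 Classes of Intervals

On the line there is no room for a register beside the clock. A chain of intervals can still generate a number digit by digit. The idea is to let two chains generate two numbers and to let the enclosing cluster test whether one is the square of the other.

**Definition 6.1.** A *pattern of length $r\ge1$* in base $B$ is an expression
$$1\,E_0^*\,E'_1\,E_1^*\cdots E'_r\,E_r^*,$$
where the $E_j$ and $E'_j$ are sets of digits. It denotes the set of integers whose base-$B$ expansion, with the most significant digit first, matches the expression. Factors $\emptyset^*$ are omitted in writing.

**Proposition 6.2.** *From $e$ one can compute a base $B$ and patterns for two sets $X,Y$ such that $e\in K$ iff some $x\in X$ satisfies $x^2\in Y$.*

Endrullis, Shallit and Smith [7] list as open the problem of deciding whether a finite automaton accepts the binary expansion of a square. Proposition 6.2 does not settle that problem, since it restricts the root as well.

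**Proof.** Take a Turing machine which halts on the blank one-sided tape iff $e\in K$. The first cell, and no other, carries a permanent mark. The head starts there in a nonhalting state and never moves left from it.

Number the possible contents of a cell, including the state if the head is present, by elements of $\Sigma=\{0,\ldots,\kappa-1\}$, where $\kappa\ge4$ is even. Let $0$ denote a blank cell without the head and let $1$ denote the initial content of the first cell.

Let $g:\Sigma^3\to\Sigma$ compute the next content of a cell from its left neighbour, itself and its right neighbour. Here a marked cell ignores its left neighbour, and a marked right neighbour is treated like $0$. For $n\ge3$, the recurrence
$$u_i=0\ \ (i<0),\qquad u_0=1,\qquad u_i=g(u_{i-n-2},u_{i-n-1},u_{i-n})\ \ (i\ge1)\tag{1}$$
lists the successive configurations on the first $n+1$ cells. If the head leaves these cells, it disappears for good. So $e\in K$ iff, for some $n\ge3$, some $u_i$ contains a halting state.

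**The patterns.** Let $B=2\kappa^6$. Let $\Delta$ be the set of all digits and $Z$ the set of digits divisible by $4$. Let $V$ consist of the digits
$$2(s_0+\kappa s_1+\kappa^2s_2+\kappa^3s_3)\quad\text{with } s_0,\ldots,s_3\in\Sigma\text{ and } s_0=g(s_3,s_2,s_1).$$
Let $V_h\subseteq V$ be the part where $s_0$ contains a halting state. With parentheses enclosing single digits, the patterns are
$$X:\ \ 1\,\Sigma^*\,1\,0^*\,(\kappa^3)(\kappa^2)(\kappa)\,0\,0\,0^*\,1,\qquad\quad Y:\ \ 1\,\Delta^*\,V_h\,V^*\,2\,0^*\,(\kappa^6)\,Z^*\,1.$$

Positions of digits are counted from the right, starting with $0$. The elements of $X$ are the numbers $x=B^pu+t$ with
$$t=1+\kappa B^n+\kappa^2B^{n+1}+\kappa^3B^{n+2},\qquad n\ge3,\qquad p\ge n+3,$$
where the expansion of $u$ matches $1\Sigma^*1$. Let $u_i$ be the digit of $u$ at position $i$, and $0$ outside its expansion. Then
$$x^2=B^{2p}u^2+B^p\cdot2tu+t^2.$$

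The digit of $2tu$ at position $i$ is
$$c_i=2(u_i+\kappa u_{i-n}+\kappa^2u_{i-n-1}+\kappa^3u_{i-n-2})<2\kappa^4,$$
and $c_0=2$. The expansion of $t^2$ is
$$(\kappa^6)(2\kappa^5)(3\kappa^4)(2\kappa^3)(\kappa^2)\,0^{n-3}\,(2\kappa^3)(2\kappa^2)(2\kappa)\,0^{n-1}\,1.$$
All its digits except the last are in $Z$, and only the first equals $\kappa^6$. Also, $x$ has the leading digit $1$ and no digit above $\kappa^3$. Since $1+\kappa^3/(B-1)<\sqrt2$, the leading digit of $x^2$ is $1$.

**Verification.** Let $e\in K$. Choose $n$ and $j\ge1$ such that $u_j$ in (1) contains a halting state. Let $u$ have the expansion $1u_j\ldots u_0$, and take $p$ with $t^2,2tu<B^p$. The three summands of $x^2$ then occupy disjoint positions, and $x^2\in Y$.

Conversely, let $x\in X$ and $x^2\in Y$. One has $x^2\equiv t^2+2B^p\pmod{B^{p+1}}$. So $p$ is the least positive position at which the digit of $x^2$ is not divisible by $4$. The digit $2$ displayed in the pattern for $Y$ is therefore at position $p$.

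The displayed digit $\kappa^6$ is at a lower position, where $x^2$ and $t^2$ agree. Hence $t^2<B^p$. It follows that $x^2$ has the digit $c_i$ at position $p+i$ for $i<p$, and the odd digit $c_p+1$ at position $2p$.

By the pattern, there is a $j\ge1$ such that the digits at the positions $p+1,\ldots,p+j$ are in $V$ and the one at $p+j$ is in $V_h$. These digits are even, so $j<p$. Thus $u_1,\ldots,u_j$ obey (1) and $u_j$ contains a halting state. Hence $e\in K$. ∎

**Theorem 6.3.** *From $e$ one can compute a description of degree $2$ of a class of intervals in $[0,1]$ which is clusterable iff $e\notin K$.*

**Proof.** Take $B,X,Y$ from Proposition 6.2, and let $r_X,r_Y$ be the lengths of the patterns. Put $\lambda=2r_X+3$ and $\rho=2r_Y+3$. For $v\ge4/5$ define
$$\pi_j(v)=2j+3-1/v.$$
The function $\pi_j$ is increasing and has the range $[2j+7/4,\,2j+3)$.

**The class.** It consists of the following intervals, for rational parameters.

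- The *digit intervals* are $[\pi_j(v),\pi_j(Bv+d)]$ for $d\in E_j$ and $[\pi_{j-1}(v),\pi_j(Bv+d)]$ for $d\in E'_j$, where $v\ge4/5$ and the digit sets are those of the pattern for $Y$. The intervals obtained in the same way from the pattern for $X$ and then reflected at $0$ are also digit intervals.
- The *centre* is $[-1,1]$.
- The *buffers* are $[1+\theta,2-\theta]$ for $0\le\theta\le1/4$, and their reflections.
- The *squaring intervals* are $[-\lambda-\tau^2,\,-\lambda+\tau]$ for $0<\tau\le1$.
- The *long intervals* are $W(s)=[-\lambda-s,\,\rho-s]$ for $0<s\le1$.

A digit interval $[a,b]$ with $a=\alpha-1/v$ and $b=\beta-1/(Bv+d)$ is characterized by
$$\alpha-a=(\beta-b)(B+d(\alpha-a)),\qquad0<\alpha-a\le5/4.$$
The squaring intervals form an arc of the parabola $-\lambda-a=(b+\lambda)^2$. The other conditions are linear. So the class has degree $2$. It is bounded and can be rescaled into $[0,1]$.

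The following observation and its mirror image are used twice.

$(\dagger)$ *Suppose that two positive digit intervals are disjoint and no integer lies strictly between them. Then the parameter of the right one is more than $B$ times that of the left one.*

Indeed, the two facing endpoints must lie in the range of the same $\pi_j$.

**All clusters except the long intervals are solid.** The centre contains no other cluster. A positive digit interval ends to the right of $2$. So a positive buffer contains only buffers, all of which contain $3/2$, and its endpoints form a telltale. The left endpoint of a squaring interval lies in no other cluster inside it.

Let $R$ be a positive digit interval with parameter $v$ and digit $d$. Let $D$ consist of its endpoints and the integers in it. A task $J$ with $D\subseteq A_J\subseteq R$ consists of digit intervals, and the first has parameter $v$. If there were more than one, then by $(\dagger)$ the last would end at some $\pi_j(v')$ with $v'>B^2v>Bv+d$. But it has to end where $R$ ends. So $A_J=R$. The negative side is symmetric.

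By Propositions 2.5 and 6.2, it remains to show that $W(s)$ fails to be solid iff $s=1/x^2$ for some $x\in X$ with $x^2\in Y$.

**From a square to covers.** Let $x$ be such a number and let $D\subseteq W(s)$ be finite. The expansion of $x^2$ yields abutting digit intervals that lead from $2=\pi_0(1)$ to $\pi_{r_Y}(x^2)=\rho-s$. Similarly, the expansion of $x$ leads from $-2$ to $-\lambda+1/x$. Together with the centre, the two buffers with $\theta=0$ and the squaring interval with $\tau=1/x$, these intervals tile $W(s)$.

Let $v_1,\ldots,v_\ell$ be the parameters of the positive digit intervals from left to right. Replace $v_i$ by $v_i-(\ell-i)\varepsilon$ for a small rational $\varepsilon>0$. The last interval stays in place. Between any two neighbours a gap opens, which lies to the left of their old common endpoint.

On the negative side, number the $\ell'$ digit intervals outwards and subtract $(\ell'+1-i)\varepsilon$ from the $i$-th parameter. This also opens a gap next to the squaring interval. Finally, give both buffers a positive rational parameter $\theta$ that separates them from the digit intervals and tends to $0$ with $\varepsilon$.

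The intervals are now disjoint, and for small $\varepsilon$ they are clusters. Each gap is an open interval that shrinks towards an old endpoint without containing it. So for small $\varepsilon$ no gap meets $D$. Hence $D$ is not a telltale.

**From covers to a square.** Suppose that $W(s)$ is not solid. Let $D_0\subseteq D_1\subseteq\ldots$ be finite sets with union $W(s)$, all containing its endpoints and its integers. Choose tasks $J_i$ with $D_i\subseteq A_{J_i}\subset W(s)$.

All long intervals have the same length, so $J_i$ contains none. It contains the centre, at most one buffer on each side and exactly one squaring interval. The latter covers the left endpoint, so its parameter satisfies $\tau^2=s$.

No integer lies between consecutive digit intervals of $J_i$ on the same side, because no other cluster could cover it. The outermost positive one ends at $\pi_{r_Y}(1/s)$. The integer $2-\lambda$ is covered, so the outermost negative one ends at $-\pi_{r_X}(v)$ for some $v<1/\tau$. By $(\dagger)$, the number of digit intervals and their parameters are bounded independently of $i$.

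Pass to a subsequence on which the list of types and digits is constant and all parameters converge. The gaps avoid $D_i$, so their lengths tend to $0$ and the limit intervals abut.

The limit interval starting at $1$ can only be the buffer $[1,2]$. It is followed by digit intervals that lead from $\pi_0(1)$ to $\pi_{r_Y}(1/s)$. Each of them appends one digit, as permitted by the pattern. Hence $1/s\in Y$. In the same way $1/\tau\in X$, and $1/s=(1/\tau)^2$. ∎

**Remark 6.4.** Replacing every cluster $R$ by $R\times[0,1]$ preserves solidity in both directions. So Theorems 5.1 and 6.3 give undecidability for boxes of dimension $k\ge1$ and descriptions of degree $d\ge1$ whenever $(k,d)\ne(1,1)$.

## 7 Translation-Invariant Classes

In the classes above, the admissible shapes depend on the position. This dependence can be removed by recording the position in the shape.

Let $S$ be a described class of boxes in $[0,1]^k$. For $R\in S$ put
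$$\widehat R=\{(x,y)\in\mathbb{Q}^{2k}:x\in R\ \text{ and }\ 0\le y_i\le2+x_i\text{ for all }i\}.$$
Let $\widehat S$ consist of all rational translates of these polytopes.

The translate of $\widehat R$ by $(v,w)$ is given by $4k$ inequalities with fixed left-hand sides. Their right-hand sides are an invertible affine function of $v$, $w$ and the endpoints of $R$. So $\widehat S$ has a description of the same degree as $S$, and this description can be computed.

**Proposition 7.1.** *The class $\widehat S$ is clusterable iff $S$ is. The projection of a telltale for $\widehat R$ to the first $k$ coordinates is a telltale for $R$.*

**Proof.** Let a finite subset of $\widehat R$ have the projection $D$, and suppose that $D\subseteq A_J\subset R$. The polytopes $\widehat{A_j}$ with $j\in J$ are disjoint, cover the finite set and do not exhaust $\widehat R$. This proves the second statement. So $R$ is solid if $\widehat R$ is.

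Conversely, let $D$ be a nonempty telltale for $R$. For $x\in D$, the fibre of $\widehat R$ over $x$ is the box $\Phi(x)=\prod_i[0,2+x_i]$. Let $\widehat D$ consist of the corners of these fibres. Consider disjoint members of $\widehat S$ that lie in $\widehat R$ and cover $\widehat D$.

Every nonempty fibre of such a member is a box with sides of length at least $2$. The sides of $\Phi(x)$ have length at most $3$, so every such box inside $\Phi(x)$ contains its centre. Hence exactly one member meets the fibre over $x$, and it contains the whole fibre.

If this member is $\widehat{R'}+(v,w)$, then $w+\Phi(x-v)=\Phi(x)$, and so $v=w=0$. The boxes $R'$ obtained in this way are disjoint, lie in $R$ and cover $D$. Their union is therefore $R$, and the members cover $\widehat R$. So $\widehat R$ and all its translates are solid. Proposition 2.5 completes the proof. ∎

Together with Theorems 5.1 and 6.3 and Proposition 2.6, this gives the final result.

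**Theorem 7.2.** *Clusterability is undecidable for translation-invariant classes of trapezoids in $\mathbb{Q}^2$ with descriptions of degree $2$. It is $\Pi^0_2$-complete for translation-invariant classes of convex polytopes in $\mathbb{Q}^4$ with descriptions of degree $1$.*

## 8 Conclusion

For classes of convex polytopes given by inequalities, oracles do not help a clusterer, and clusterability reduces to a geometric property of single clusters. That property is nevertheless undecidable, because disjoint clusters can come arbitrarily close to forming a tiling that carries out a computation. For linearly defined rectangles, the running time of the computation becomes a lower bound on the data that a clusterer needs to stabilize.

Two natural cases are not settled here. One is that of intervals given by linear inequalities. The other is that of translation-invariant classes of boxes, where only the side lengths are constrained.
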